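# Small separating variables for chain event graphs with uncoloured hidden positions

Claude

*Autonomous unpublished manuscript*

## Abstract

A position through which every route of a chain event graph passes makes what precedes it independent of what follows it. Here we ask how much must be conditioned on when there is no such position. Let $X$ and $Y$ record the edges that a unit uses in two arbitrary sets, and suppose that no two positions with an unrecorded outgoing edge share a stage. If the joint table of $X$ and $Y$ has generic rank $\rho$, then any variable that separates them generically needs at least $\rho$ values. We prove that a separating variable with at most $\rho^{160}$ values can be read from the graph, whatever its size, and evaluated in polynomial time. When one set of edges is never met after the other, exactly $\rho$ values suffice and $\rho$ is a minimum cut. For simple graphs the size of a separator is also controlled by the largest possible mutual information. Examples show that the exponent for our graphical separators cannot be reduced to one, and that without the condition on stages there is no bound in terms of rank.

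## 1 Introduction

The chain event graph (CEG) was introduced by Smith and Anderson [11] for models that are specified by the way a process unfolds. Their Theorem 2 states that a *stalk*, a position lying on every route, makes the parts of the route on either side of it independent. They also show that a fine cut separates past from future, and they establish minimality properties of cuts among separators that are functions of the past.

Thwaites and Smith [14] proved a converse for the position variables of a simple CEG, allowing conditioning on what they call intrinsic events. These theorems say whether or not a given independence holds. When it fails, they do not say how small a conditioning variable could restore it.

There is a standard lower bound. If $X \coprod Y \mid Q$ and $Q$ takes $K$ values, then the joint table of $X$ and $Y$ is a sum of $K$ matrices of rank one [4]. Rank is governed by a minimum cut in Gaussian graphical models [13] and in Markov models on trees [12]. Related conditions have been given for discrete latent variable networks under additional assumptions [3, 9]. In general, however, rank can fall below the minimum cut [5], and tables of bounded rank can require arbitrarily many latent states [2].

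For illustration, suppose a patient receives one of three treatments $X$, passes into one of two unrecorded states, and then shows one of three symptoms $Y$. No stalk lies between treatment and symptom, but the two states form a cut, and the $3\times3$ table has rank at most two. Now repeat the process $n$ times, starting afresh each time, and let $X$ list all the treatments and $Y$ all the symptoms. The graph is no wider, yet the generic rank is $2^n$. A separator must now name a sequence of positions. In an asymmetric graph, the positions worth naming and their number will vary from route to route.

We show that rank nevertheless controls the smallest separator. Let $X$ and $Y$ record any two sets of edges, and condition on any intrinsic event. Assume that no two positions with an unrecorded outgoing edge share a stage. This always holds in a simple CEG, and it leaves the colouring of recorded positions unrestricted. Write $\rho$ for the generic rank of the table, and $\sigma$ for the least number of events partitioning the routes so that, within each event, stalks display the independence of $X$ and $Y$. Our results are as follows.

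1. We always have $\rho\le\sigma\le\rho^{160}$. The separator is constructed from the topology, and $\log\rho$ can be approximated within a constant factor in polynomial time (Theorem 3).
2. If no edge recorded by $Y$ precedes one recorded by $X$, then $\rho=\sigma$ is a minimum cut (Theorem 1).
3. In a simple CEG, let $\kappa$ be the supremum of the mutual information of $X$ and $Y$, in bits. Either $\sigma=1$, or $\kappa\ge1$ and $\kappa\le\log\sigma\le19\kappa\log(2\kappa)$ (Theorem 2).

The stalk theorem of [11] and its converse in [14] belong to the case $\rho=1$. The first result, which is our main one, extends the connection between independence and topology to every rank. It is in the spirit of the log-rank problem of Lovász and Saks [10]. The second follows the disjoint-path idea of [13].

Section 2 sets up the definitions and section 3 proves the three theorems. Section 4 treats conditioning variables and shared stages, and gives examples that mark the limits of the results.

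## 2 Some Background on CEGs and Their Tables

### 2.1 Chain event graphs and queries

We take a CEG $\mathcal C$ to be a finite acyclic directed multigraph with one root and one sink. A root-to-sink path is a *route*. The vertices other than the sink are *positions*, and they are partitioned into *stages*. Each stage has a freely chosen, strictly positive vector of *primitive probabilities*, attached by fixed bijections to the outgoing edges of its positions. The probability of a route is the product of its primitives. A route may meet a stage more than once. The CEG is *simple* if every stage is a single position.

Following [14], an event is *intrinsic* if it is the set of all routes of a subgraph $G$ of $\mathcal C$. We take $G$ to be the union of these routes.

**Definition 1** *A* query *consists of a non-empty intrinsic event $G$ and two sets $A,B$ of its edges. Its variables are $X=\lambda\cap A$ and $Y=\lambda\cap B$, where $\lambda$ is the random route conditioned on $G$. An edge of $G$ outside $A\cup B$ is* hidden, *and so is any position with a hidden outgoing edge. The query is* regular *if no two hidden positions lie in the same stage.*

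For instance, if $A$ consists of the edges leaving a set of positions, then $X$ is the vector of their position variables. We assume that $A\cap B=\emptyset$. This loses nothing, since a common edge can be replaced by an $A$-edge followed by a $B$-edge of probability one. All logarithms are to base two.

### 2.2 Networks and their tables

A *network* $G$ is a finite acyclic directed multigraph with one root $r$, one sink $z$ and disjoint edge sets $A,B$. A single vertex is allowed. A *subnetwork* is a subgraph that is itself a network, possibly with a different root and sink. Write $u\preceq v$ if there is a path from $u$ to $v$. The union of these paths is the *interval* $G[u,v]$.

**Notation 1** *For real edge weights $\omega$, the* table *of $G$ is the matrix*
$$M_G(\omega)_{xy}=\sum_{\lambda:\ \lambda\cap A=x,\ \lambda\cap B=y}\ \prod_{e\in\lambda}\omega_e .$$
*Let $\rho(G)$ be its largest rank. Let $\kappa(G)$ be the supremum, over positive weights, of the mutual information of the normalised table.*

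The rank equals $\rho(G)$ outside a proper algebraic set of weights. By continuity, $\kappa(G)$ is unchanged if we admit non-negative weights with a non-zero table.

**Lemma 1** *For a regular query, the joint table of $X$ and $Y$ has rank $\rho(G)$ for almost all primitives. If $\mathcal C$ is simple, the supremum of $I(X;Y)$ over the primitives is $\kappa(G)$.*

**Proof.** With primitives $\theta$, the joint table is proportional to $M_G(\theta)$. Conversely, let $\omega$ be positive. Put $h(v)=1$ if $v$ is not hidden. At hidden positions, working backwards, put
$$h(v)=c_v\sum_{e=(v,v')\in G}\omega_e\,h(v'),$$
where $c_v=1$ if $G$ contains every edge of $\mathcal C$ leaving $v$, and $c_v=2$ otherwise. The weights $\omega'_e=\omega_eh(v')/h(v)$ give a table proportional to $M_G(\omega)$.

At each hidden position, $\omega'$ extends to a positive probability vector. By regularity there are therefore primitives $\theta$ that agree with $\omega'$ on all hidden edges. Changing a positive weight in $A$ or $B$ only rescales rows or columns, so $M_G(\theta)$ and $M_G(\omega)$ have equal rank. Thus some minor of order $\rho(G)$ is a polynomial that is not identically zero on the space of primitives.

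If $\mathcal C$ is simple, apply the displayed formula at every position. Then $\theta=\omega'$ on all of $G$. ■

### 2.3 Stalks, peas and pods

A *stalk* of a network is a vertex on all its routes, and a *pea* is the interval between two consecutive stalks [11]. Call a network *split* if no pea contains both an $A$-edge and a $B$-edge.

**Definition 2** *A family of paths is* pure *if none of its members has an $A$-edge, or none has a $B$-edge. A* pod *is the set $\mathcal P_1\mathcal P_2\cdots\mathcal P_l$ of all concatenations of paths, where $\mathcal P_i$ is a non-empty pure family of paths from a vertex $v_{i-1}$ to a vertex $v_i$. Let $\sigma(G)$ be the least number of pods that partition the routes of $G$.*

The table of a pod is a Kronecker product of matrices, each with only one non-zero row or only one non-zero column. So if $Q$ names the pod containing the route, then
$$X\coprod Y\mid Q \tag{1}$$
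for all primitives and any staging. This is the argument of Theorem 2 of [11], with the $v_i$ as stalks.

A split network has $\sigma=1$, and a concatenation of pods is a pod. Deleting edges leaves a pod either empty or a pod. Hence $\sigma$ does not increase on passing to a subnetwork with the same root and sink.

**Lemma 2** *Let $G$ be a network.*

1. *Neither $\rho$ nor $\kappa$ increases on passing to a subnetwork or to subsets of $A$ and $B$.*
2. *For every vertex $v$,*
$$\rho(G)\ge\rho(G[r,v])\,\rho(G[v,z]),\qquad \kappa(G)\ge\kappa(G[r,v])+\kappa(G[v,z]).$$
3. $2^{\kappa(G)}\le\rho(G)\le\sigma(G)$.

**Proof.** For a subnetwork, give weight one to a path from $r$ to its root and to a path from its sink to $z$. Give weight zero to all other edges outside it. Shrinking $A$ or $B$ adds rows or columns together. This proves the first part.

Giving weight zero to the edges outside $G[r,v]\cup G[v,z]$ makes the table a Kronecker product. This proves the second.

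For a distribution $p$, Jensen's inequality gives
$$I(X;Y)\le\log\sum_{x,y} \frac{p(x,y)^2}{p(x)p(y)} .$$
The sum is that of the squared singular values of the matrix $p(x,y)/\sqrt{p(x)p(y)}$. By Cauchy–Schwarz these are at most one, so the sum is at most the rank. Finally, the table of a pod has rank at most one. ■

## 3 Separating Variables in CEGs

### 3.1 Ordered queries and minimum cuts

We use Menger's theorem [1] in the following form. For vertex sets $S,T$ of a directed graph, the largest number of vertex-disjoint paths from $S$ to $T$ equals the least size of a vertex set meeting all such paths. Single vertices count as paths, and a least set can be found in polynomial time.

Call a network *ordered* if no route has a $B$-edge before an $A$-edge. Let $S$ consist of $r$ and the heads of the $A$-edges. Let $T$ consist of $z$ and the tails of the $B$-edges. A *link* is a path of hidden edges from $S$ to $T$.

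**Theorem 1** *If $G$ is ordered, then $2^{\kappa(G)}=\rho(G)=\sigma(G)=k$, where $k$ is the least size of a vertex set meeting every link.*

**Proof.** Each route has a distinguished link. It runs from the head of the last $A$-edge, or from $r$ if there is none, to the tail of the first $B$-edge, or to $z$ if there is none.

Let $W$ be a set of $k$ vertices meeting every link. Classify the routes by the first vertex $w\in W$ on their distinguished link. The class of $w$ is $\mathcal P_1\mathcal P_2$. Here $\mathcal P_1$ consists of the $B$-free paths from $r$ to $w$ whose maximal hidden final segment meets $W$ only at $w$, and $\mathcal P_2$ consists of the $A$-free paths from $w$ to $z$. Thus $\sigma\le k$.

Now take $k$ disjoint links, from $u_i$ to $v_i$. Give their edges weight one and all other hidden edges weight $\varepsilon$. The start $u$ of the distinguished link is a function of $X$, and its end $v$ is a function of $Y$. Their joint table is proportional to
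$$f(u)\,\Gamma(u,v)\,g(v),$$
where $\Gamma(u,v)$ is the total weight of the hidden paths from $u$ to $v$. Here $f(r)=1$, and otherwise $f(u)$ is the total weight of the paths from $r$ to $u$ that end with an $A$-edge. The function $g$ is defined symmetrically.

Since $G$ is ordered, $f$ involves no $B$-weights and $g$ involves no $A$-weights. By choosing the $A$-weights in topological order of their heads, we can make $f$ proportional to any positive vector on $S$. Take the vector that is $1$ at the $u_i$ and $\varepsilon$ elsewhere. Do the same for $g$ and the $v_i$.

As $\varepsilon\to0$, the law of $(u,v)$ tends to the uniform law on the $k$ pairs $(u_i,v_i)$. Hence $\kappa\ge\log k$, and Lemma 2 completes the proof. ■

**Corollary 1** *A network that is not split has $\kappa\ge1$. Consequently $G$ is split if and only if $\rho(G)=1$, and every subnetwork of a split network is split.*

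**Proof.** Let $a\in A$ and $b\in B$ lie in one pea, and shrink $A,B$ to $\{a\},\{b\}$. After exchanging their roles if necessary, the network is ordered. A single vertex meeting every link would be a stalk lying after $a$ and before $b$, which is impossible. So $k\ge2$. The remaining claims follow from Lemma 2. ■

This is the edge form of the criterion of [14].

### 3.2 Alternation along a route

The difficulty with a general query is that a route may alternate between $A$ and $B$ many times. We show that long alternation either creates information or takes place in a region that can be collapsed.

**Definition 3** *A* capsule *is a split interval $G[p,q]$ such that the routes through $p$ are exactly the routes through $q$. We allow $p=q$. A network is* reduced *if no capsule with at least three edges contains both an $A$-edge and a $B$-edge. A* stretch *is a path containing both an $A$-edge and a $B$-edge.*

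Capsules are single-entry single-exit regions in the sense familiar from program analysis [8]. Any route meeting a vertex $x$ of a capsule $G[p,q]$ passes through both $p$ and $q$. Indeed, its part up to $x$ can be continued through $q$, and so contains $p$. The argument for $q$ is symmetric.

**Lemma 3** *Let $G$ be reduced, with $\kappa(G)\le\log\mu$ and $\mu\ge2$. If a route is a concatenation of $n$ stretches, then $n\le25\mu-21$.*

**Proof.** Write the route as $\lambda=\lambda_1\cdots\lambda_n$. Let $\lambda_i$ run from $x_{i-1}$ to $x_i$ and contain $a_i\in A$ and $b_i\in B$. An *ear* is a path of positive length that shares with $\lambda$ its two ends, no other vertex and no edge. It *skips* $\lambda_i$ if it begins at or before $x_{i-1}$ and ends at or after $x_i$. Let $F$ be the set of $i$ for which $\lambda_i$ is the first stretch skipped by some ear. Define $L$ in the same way using last stretches.

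We first show that $|F|\le2(\mu-1)$. Choose $F'\subseteq F$ with $|F'|\ge|F|/2$ and no two consecutive indices. For $i\in F'$, let a corresponding ear begin at $y_i$ with the edge $e_i$. Then $y_i\preceq x_{i-1}$, and $x_{i-2}\prec y_i$ if $i\ge2$. At each vertex off $\lambda$, select the first edge of a path whose first meeting with $\lambda$ is as late as possible. Following selected edges achieves this latest meeting.

Consider the random route that follows $\lambda$, except that at $y_i$ it takes $e_i$ with some probability, and that follows the selected edges when off $\lambda$. The $y_i$ are distinct, so the probabilities can be chosen to make the first departure uniform on $F'\cup\{\text{none}\}$.

If the first departure is $e_i$, the route contains every $\lambda_j$ with $j\in F'$ and $j<i$, and it contains no edge of $\lambda_i$. So $i$ is the least $j\in F'$ with $a_j\notin X$, and also the least with $b_j\notin Y$. Thus $\kappa\ge\log(|F'|+1)$, which gives the bound on $|F|$. Reversing all edges leaves the tables unchanged, so also $|L|\le2(\mu-1)$.

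Next group the stretches into $\lfloor n/5\rfloor$ consecutive blocks $\lambda_{i+1},\dots,\lambda_{i+5}$. Call a block *bad* if one of its indices lies in $F\cup L$, or if $G[x_i,x_{i+5}]$ is not split. By Lemma 2 and Corollary 1, at most $\log\mu\le\mu-1$ blocks are bad for the second reason. So at most $5(\mu-1)$ blocks are bad.

Suppose some block is not bad. Then $G[x_i,x_{i+5}]$ has a stalk $p$ between $a_{i+2}$ and $b_{i+2}$, and a stalk $q$ between $a_{i+4}$ and $b_{i+4}$. A route of $G$ through $p$ that avoids $q$ contains an ear which begins at a vertex $y$ with $p\preceq y\prec q$ and ends after $q$. Since $q$ is a stalk of the interval, this ear ends after $x_{i+5}$. The first stretch it skips is therefore one of $\lambda_{i+3},\lambda_{i+4},\lambda_{i+5}$, contrary to the choice of block.

So every route through $p$ passes through $q$. The converse follows in the same way from $L$. Thus $G[p,q]$ is a capsule containing $\lambda_{i+3}$ and at least one further edge, which is impossible in a reduced network.

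All blocks are therefore bad, and $n\le25(\mu-1)+4$. ■

### 3.3 Landmarks and mutual information

**Lemma 4** *From any network $G$ one can compute in polynomial time a set $W(G)$ of* landmarks, *containing $r$ and $z$, such that*

1. $|W(G)|\le100\cdot4^{\kappa(G)}\le100\,\rho(G)^2$;
2. *every subnetwork $N$ with no landmark other than possibly its own root and sink has $\sigma(N)\le2$.*

**Proof.** If $G$ is split, take $\{r,z\}$. Otherwise put $\mu=2^{\kappa(G)}\ge2$.

A *crossing* is a path of hidden edges, possibly a single vertex, from the head of an $A$-edge to the tail of a $B$-edge, or from the head of a $B$-edge to the tail of an $A$-edge. For every network with $\kappa\le\log\mu$, we construct at most $2\mu(25\mu-21)$ capsules that together meet every crossing. The construction does not use the value of $\mu$.

*Reduced networks.* Let $\eta(e)$ be the largest number of edge-disjoint stretches on a path from $r$ to the tail of $e$. Consider vertex-disjoint crossings from edges $a_i\in A$ to edges $b_i\in B$. By Lemma 3, $\eta(a_i)+1\le25\mu-21$.

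If $b_i$ precedes $a_j$ on a route, then $\eta(a_j)>\eta(a_i)$. So keeping in $A$ and $B$ only the pairs $a_i,b_i$ with one given value of $\eta(a_i)$ produces an ordered network, in which their crossings are disjoint links. By Theorem 1 there are at most $\mu$ such pairs.

Hence there are at most $\mu(25\mu-21)$ disjoint crossings from $A$ to $B$. Menger's theorem provides that many vertices meeting all such crossings. Do the same from $B$ to $A$, and regard each vertex as a capsule.

*Other networks.* Find, by reachability tests, a capsule $G[p,q]$ with at least three edges that contains edges of both $A$ and $B$. Replace it by a path $p\to o\to q$ consisting of an $A$-edge and a $B$-edge. The resulting network $G'$ has fewer edges.

Because the capsule is split, one of its routes contains edges of both kinds. Keep only that route of the capsule, with just one edge of each kind recorded. This reproduces every table of $G'$, so $\kappa(G')\le\kappa(G)$. By induction we obtain capsules for $G'$.

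The vertices $p,o,q$ lie on the same routes of $G'$. So each capsule containing $o$ can be extended, by an edge at either end if necessary, to a capsule containing $p$ and $q$. Such a capsule is split, so $o$ is one of its stalks, and hence so are $p$ and $q$. Substituting $G[p,q]$ back therefore gives a capsule of $G$. The capsules not containing $o$ are already capsules of $G$.

The vertex $o$ is a crossing of $G'$, so one of our capsules now contains all of $G[p,q]$. Any crossing of $G$ disjoint from $G[p,q]$ is a crossing of $G'$. Thus every crossing of $G$ is met.

*The landmarks.* Let $W(G)$ consist of $r$, $z$ and the ends of the capsules. It has at most $4\mu(25\mu-21)+2\le100\mu^2$ elements.

Let $N$ be as in the statement. If no route of $N$ is a stretch, its routes fall into two pure families. Otherwise some route $P$ of $N$ has a crossing in its interior, and so has an internal vertex in one of the capsules $G[p,q]$. Any extension of $P$ to a route of $G$ passes through $p$ and $q$, and neither is internal to $P$. Hence $N$ lies in $G[p,q]$ and is split. ■

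**Theorem 2** *If $G$ is not split and $\kappa=\kappa(G)$, then $\kappa\ge1$ and*
$$\kappa\le\log\sigma(G)\le19\,\kappa\log(2\kappa).$$

**Proof.** Only the last inequality remains, and we use induction on the number of edges. The set $D=\{v:\kappa(G[r,v])\le\kappa/2\}$ contains $r$, omits $z$ and is closed under taking predecessors. On a route, let $w$ be the last landmark in $D$ and $w'$ the next landmark. By Lemma 2, $\kappa(G[w',z])<\kappa/2$.

The routes with given $(w,w')$ are all the concatenations of a path from $r$ to $w$, a path from $w$ to $w'$ with no internal landmark, and a path from $w'$ to $z$. Therefore
$$\sigma(G)\le2\,|W(G)|^2\max_{(w,w')}\sigma(G[r,w])\,\sigma(G[w',z]).$$
Now $\log(2|W(G)|^2)\le15+4\kappa\le19\kappa$. If $\kappa<2$, both intervals are split and we are done. Otherwise induction gives $\log\sigma(G)\le19\kappa+19\kappa\log\kappa$. ■

For a simple CEG, Lemma 1 identifies $\kappa$ with the supremum of the mutual information over the model.

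### 3.4 General queries

Halving loses a logarithmic factor, because each division pays for all the landmarks of the network. To obtain a polynomial bound we need to know that few landmarks are required in a region entered from vertices whose past already has high rank. We begin with a variant of the greedy argument that relates commutative and non-commutative rank [6, 7].

**Lemma 5** *Let $M_1,\dots,M_l$ be real matrices of one size, some linear combination of which has rank at least $K$. Let $N_1,\dots,N_l$ be real matrices of one size, each of rank at least $\alpha$. Then some linear combination of the $N_i\otimes M_i$ has rank at least $\alpha K/2$.*

**Proof.** Use induction on $K$, the case $K\le0$ being trivial. We may assume that $M_1$ has rank $k\ge1$. After changes of basis, it is zero outside a leading $k\times k$ identity block.

Let $M_i'$ be $M_i$ with its first $k$ rows and columns deleted. Some combination of the $M_i'$ has rank at least $K-2k$. By induction there is a combination $E=\sum c_iN_i\otimes M_i$ whose block $E'=\sum c_iN_i\otimes M'_i$ has rank at least $\alpha(K-2k)/2$.

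Choose largest non-singular submatrices of $N_1\otimes I_k$ and of $E'$. The minor of $E+\tau N_1\otimes M_1$ on their combined rows and columns is a polynomial in $\tau$. Its leading coefficient is, up to sign, the product of their determinants. So for some $\tau$ the rank is at least $\alpha k+\alpha(K-2k)/2=\alpha K/2$. ■

**Notation 2** *Let $H$ be a set of vertices that omits $r$ and is closed under taking successors. Let $U$ be a set of vertices outside $H$ with at least one edge into $H$. The network $J(U,H)$ consists of everything reachable from the heads of the edges from $U$ to $H$, together with a new root joined to each of these heads by a hidden edge.*

**Lemma 6** $\displaystyle\rho(G)\ge\tfrac12\,\rho(J(U,H))\min_{u\in U}\rho(G[r,u]).$

**Proof.** Give weight zero to the edges that enter $H$ from outside $U\cup H$. Every route enters $H$ exactly once, so
$$M_G=\sum_{e=(u,v):\ u\in U,\ v\in H}\omega_e\,N_e\otimes M_{G[v,z]} .$$
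Here $N_e$ is the table of the paths from $r$ that end with $e$, with the factor $\omega_e$ omitted. The first factors are indexed by sets of edges with tails outside $H$, and the second by sets of edges inside $H$.

The matrix $N_e$ has the rank of $M_{G[r,u]}$, and the table of $J(U,H)$ is a linear combination of the $M_{G[v,z]}$. Neither $N_e$ nor $M_{G[v,z]}$ involves the weight of an edge entering $H$. Fix the remaining weights generically, and choose the $\omega_e$ by Lemma 5. ■

We now collect the lower bounds of Lemmas 2, 4 and 6 into one number that depends only on the topology.

**Definition 4** *The* index *$s(G)$ is defined recursively. It is $1$ if $G$ is split. Otherwise write $s(v)=s(G[r,v])$ for $v\ne z$. A* band *is a non-empty set of the form $U=\{v\ne z:\alpha\le s(v)<\beta\}$. Put $H_U=\{z\}\cup\{v\neq z:s(v)\ge\beta\}$ and $J_U=J(U,H_U)$. Then $s(G)$ is the least integer, not less than $2$, such that*
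$$s(G)\ge s(G[r,v])\,s(G[v,z])\quad\text{for all }v\ne r,z, \tag{2}$$
$$s(G)\ge\tfrac1{10}\sqrt{|W(G)|}, \tag{3}$$
$$s(G)\ge\tfrac1{20}\sqrt{|W(J_U)|}\ \min_{u\in U}s(u)\quad\text{for all bands }U. \tag{4}$$

Applying (2) to smaller intervals shows that $s(v)$ is non-decreasing along paths. So $H_U$ is closed under successors and omits $r$, and a last vertex of $U$ has an edge into $H_U$. The set $H_U$ depends only on $U$. Thus $J_U$ is well defined.

**Theorem 3** *For every network $G$, the index can be computed in polynomial time, and*
$$s(G)\le\rho(G)\le\sigma(G)\le s(G)^{160}.$$
*In particular, for any regular query on a CEG the following hold.*

1. *There is a function $Q$ of the route, computable in polynomial time and taking at most $\rho(G)^{160}$ values, such that $X\coprod Y\mid Q$ for all primitives.*
2. *For almost all primitives, the joint table has rank $\rho(G)$, and every variable separating $X$ from $Y$ takes at least $\rho(G)$ values. This includes latent variables and variables chosen with knowledge of the primitives.*

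**Proof.** The inequality $s\le\rho$ follows by induction. Corollary 1 justifies the bound $2$, Lemma 2 justifies (2), Lemma 4 justifies (3), and Lemmas 4 and 6 justify (4).

There are quadratically many intervals, each with quadratically many bands. Each index is at most the number of routes, so it has polynomially many digits. The computation is therefore polynomial.

We prove $\sigma\le s^{160}$ by induction on the number of edges. We may assume that $G$ is not split, so that $c=\log s(G)\ge1$.

*Scales.* Put $\delta(v)=c-\log s(v)$ for $v\ne z$, and $\delta(z)=0$. This function is non-increasing along paths, and by (2),
$$\log s(G[v,z])\le\delta(v). \tag{5}$$
Let $t_j=c/2^j$, and let $m$ be the first index with $t_m<1$. Then $m\ge1$ and $t_m\ge\frac12$. For $0\le j\le m$ put
$$U_j=\{v:t_{j+1}<\delta(v)\le t_j\}.$$
If $U_j$ is non-empty, it is a band with $H_{U_j}=\{v:\delta(v)\le t_{j+1}\}$.

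Put $J_0=G$ and $W_0=W(G)$. For $1\le j\le m$, put $J_j=J_{U_{j-1}}$ and let $W_j$ be $W(J_j)$ without the new root. If $U_{j-1}$ is empty, put $W_j=\{z\}$ instead. In all cases $z\in W_j$, and $\delta\le t_j$ on $W_j$. By (3) and (4),
$$|W_j|\le400\cdot2^{4t_j}. \tag{6}$$

Let $W^*=\bigcup_{j=0}^m(W_j\cap U_j)$. This set contains $r$ but not $z$. Given a route, let $w$ be its last vertex in $W^*$. Say that the route has *scale* $j$ if $w\in U_j$. We claim that the routes of scale $j$ can be partitioned into at most
$$2^{160c-2t_j} \tag{7}$$
pods.

*Scale $m$.* By (5), $s(G[w,z])<2$, so $G[w,z]$ is split. The routes with a given $w$ are all the concatenations of a path from $r$ to $w$ with a path from $w$ to $z$ that does not return to $W^*$. Paths of the second kind are the routes of a split subnetwork.

By induction, each $w$ therefore requires at most $\sigma(G[r,w])\le2^{160(c-t_m/2)}$ pods. By (6) there are fewer than $2^{13}$ choices of $w$. Since $t_m\ge\frac12$, the bound (7) follows.

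*Scale $j<m$.* Let $w'$ be the first vertex of $W_j$ after $w$. Let $w''$ be the first vertex of $W_{j+1}$ at or after $w'$. Neither lies in $W^*$, so
$$\delta(w)>t_j/2,\qquad\delta(w')\le t_j/2,\qquad\delta(w'')\le t_j/4 .$$
For a triple $(w,w',w'')$ that occurs, its routes are all the concatenations of

- (a) any path from $r$ to $w$;
- (b) a path from $w$ to $w'$ with no internal vertex in $W^*\cup W_j$;
- (c) a path from $w'$ to $w''$ with no internal vertex in $W^*\cup W_{j+1}$;
- (d) a path from $w''$ to $z$ avoiding $W^*$.

Each of these families is the set of routes of a subnetwork. Family (b) lies in $J_j$, because $w$ is a vertex of $J_j$. A path from $w$ to $w'$ enters $H_{U_j}$ by an edge from $U_j$, so $w'$ is a vertex of $J_{j+1}$ and family (c) lies in $J_{j+1}$. By Lemma 4, each of (b) and (c) needs at most two pods.

By induction and (5), the triple therefore needs at most
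$$4\,\sigma(G[r,w])\,\sigma(G[w'',z])\le4\cdot2^{160(c-t_j/2+t_j/4)}=4\cdot2^{160c-40t_j}$$
pods. By (6), there are at most $400^3\,2^{10t_j}$ triples. Since $4\cdot400^3<2^{28}$ and $t_j\ge1$, the bound (7) follows again.

*Conclusion.* We have
$$\sum_{j=0}^m2^{-2t_j}\le2^{-1}+2^{-2}+2^{-4}+2^{-8}+\cdots<1,$$
so $\sigma(G)\le2^{160c}$.

The pod of a given route is identified by running this construction along it. We record the chosen vertices and the choices between two pure families. The recursive calls concern edge-disjoint proper subpaths, so this takes polynomial time. Statement 1 now follows from (1). Statement 2 follows from Lemma 1, since a separator with $K$ values expresses the table as a sum of $K$ matrices of rank at most one. ■

## 4 Further Enquiries and Examples

### 4.1 Conditioning on a third variable

Let $Z=\lambda\cap C$ for a third edge set $C$. Each possible value of $Z$ defines an intrinsic event, whose routes join the specified edges by arbitrary $C$-free paths. Given this event, we may add its $C$-edges to $A$ without changing the information in $X$.

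Suppose that the positions with an outgoing edge outside $A\cup B\cup C$ lie in distinct stages. Then Theorem 3 applies to each value of $Z$. It gives a variable $Q$ with $X\coprod Y\mid(Z,Q)$. In each context, the number of values of $Q$ is at most the 160th power of the generic rank of the conditional table.

### 4.2 An example in which the rank is too small

The equality of Theorem 1 does not extend to unordered queries. The linear dependence below adapts Example 3.16 of [5].

Take six layers of vertex-disjoint edges, of sizes $2,3,2,2,3,2$. Put the odd layers in $A$ and the even layers in $B$. Join every head in a layer to every tail in the next by a hidden edge, and attach a root and a sink by hidden edges. There are $144$ routes $(i_1,\dots,i_6)$.

A pod must fix its edge in at least one of any two adjacent layers, since one of its vertices $v_i$ lies between them. A product of sizes of pairwise non-adjacent layers is at most $12$. So a pod has at most $12$ routes, and $\sigma\ge12$.

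Up to scaling of rows and columns, the table has entries
$$P_{i_3}(i_1,i_2)\,\Gamma(i_3,i_4)\,R_{i_4}(i_5,i_6),$$
where $P_1,P_2$ are $2\times3$ matrices and $R_1,R_2$ are $3\times2$ matrices. For generic weights there are non-zero row vectors $p_1,p_2$ with $p_1P_1=p_2P_2$. Let $f_1,f_2$ be row vectors of length three. The vector with entries $p_{i_3}(i_1)f_{i_3}(i_5)$ annihilates the table whenever
$$\bigl(\Gamma(1,k)f_1+\Gamma(2,k)f_2\bigr)R_k=0,\qquad k=1,2 .$$
These are four equations in six unknowns, so the $12\times12$ table has rank at most $10$.

With $n$ copies in series, the table is a Kronecker product and $\rho\le10^n$. The same count of routes gives $\sigma\ge12^n$. Any bound $\sigma\le\rho^{\gamma}$ valid for all networks therefore has $\gamma\ge\log12/\log10>1.07$.

### 4.3 Hidden positions that share a stage

Some sharing of stages can be allowed, at a price.

**Corollary 2** *Consider any query. Let $\mathcal U$ be the set of stages containing two or more hidden positions, and suppose that no route meets a stage of $\mathcal U$ twice. Let $\Delta$ be the product of the numbers of outcomes of these stages, and let $R$ be the largest rank of the joint table over all primitives. Then, for all primitives, $X$ and $Y$ are separated by a latent variable with at most $\Delta R^{160}$ values.*

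**Proof.** Draw in advance a vector $d$ holding one independent outcome for each stage of $\mathcal U$, and let the unit follow $d$ at those stages. No outcome is used twice, so the law of the route is unchanged. Let $G_d$ be the subnetwork of routes consistent with $d$, when there are any. The pair consisting of $d$ and the pod of $G_d$ separates $X$ from $Y$. By Theorem 3, it remains to show that $\rho(G_d)\le R$.

Apply the proof of Lemma 1 to $G_d$, taking $c_v=1$ at the hidden positions in stages of $\mathcal U$. Each of these has one outgoing edge in $G_d$, which receives weight one. We obtain primitives, degenerate at $d$ on $\mathcal U$, whose table has rank $\rho(G_d)$. A small perturbation to positive primitives cannot lower the rank. ■

The dependence on $\Delta$ cannot be dropped. The following is a version of the squared-distance example of [2].

Draw $x,y\in\{1,\dots,n\}$ and then $i,i'\in\{1,\dots,n-1\}$ independently, so that each of the four levels of the event tree is one stage. Let $A$ be the first level of edges. If both $i$ and $i'$ lie in $[\min(x,y),\max(x,y))$, send the unit to a position $v_y$ with a $B$-edge to the sink. Otherwise send it straight to the sink. Condition on the intrinsic event that some $v_y$ is reached.

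Writing $q_x=P(i<x)$ and $q'_x=P(i'<x)$, the table is, up to scaling of rows and columns,
$$(q_x-q_y)(q'_x-q'_y).$$
It has rank at most four. It is zero on the diagonal and positive elsewhere.

Suppose $Q$ separates $X$ from $Y$. For $x\ne y$, some value of $Q$ is compatible with the event $\{X=x,\,Y=y\}$. That value cannot be compatible with $X=y$, because the diagonal is zero. So the $n$ values of $X$ are compatible with $n$ different sets of values of $Q$, and $Q$ takes at least $\log n$ values.

The same table arises from a simple CEG with four independent peas, after conditioning on an event that is not intrinsic. So the restriction to intrinsic events cannot be dropped either.

## 5 Discussion

For regular queries, stalks account for all low rank in the joint table, up to a fixed power. Whenever the table has small generic rank, the routes divide into a small number of events on each of which the argument of Smith and Anderson applies. For almost all primitives, a latent variable can reduce the number of bits in this separator by at most a constant factor.

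Two questions remain. We have not optimised the exponent in $\sigma\le\rho^{160}$, and know only that the best value lies between $1.07$ and $160$. We also do not know whether the factor $\log(2\kappa)$ in Theorem 2 is necessary. Lemma 6 relies on one generic choice of weights maximising the ranks of many overlapping intervals at once, and that argument is not available for mutual information.
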